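# The Exact Noise Level of Feature Screening via Revised Chatterjee's Rank Correlation in Ultra-high Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revised Chatterjee's rank correlation $\xi_{n,M}$, with $M\approx\sqrt n$ neighbors, has been proposed for screening exponentially many features against a censored response. We determine how high pure noise scores in this procedure. For every $M\to\infty$ with $M=o(n)$ and every $p\to\infty$ with $\log p=o(n)$, we find the largest utility among $p$ independent noise features up to a factor $1+o_P(1)$, under any censoring mechanism. The normal approximation gives the right value if and only if $\log p=o(M+n/M)$. Far beyond this range the value is $12\log p/(\pi^2n)$. At the transition it is given by a Szegő-type integral combined with a variational problem for the two ends of the sorted sample. The underlying result is the logarithmic asymptotics of the null upper tail of $\xi_{n,M}$ over the whole moderate deviation range. For $M\asymp\sqrt n$ it also yields an exact sure screening boundary.

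## 1. Introduction

Marginal screening (Fan and Lv, 2008) ranks features by a measure of association with the response and keeps those at the top. When the dimension $p$ grows exponentially in a power of the sample size $n$, an active feature competes with the best of a very large number of noise features. The size of this maximum spurious correlation decides where a threshold must be placed and which signals can be found. It has been studied by Cai and Jiang (2012) and Fan et al. (2018) for Pearson's correlation, and by Drton et al. (2020) for degenerate rank U-statistics.

Chatterjee (2021) introduced a rank correlation that estimates the dependence measure $\xi$ of Dette et al. (2013). Lin and Han (2023) revised it by using $M$ right nearest neighbors. Chen et al. (2026) built the screening procedure XIM-SIS for censored data on the revised coefficient $\xi_{n,M}$. They take $M$ of order $\sqrt n$, the order at which the null variance is smallest, and their theory bounds the noise by a multiple of $\sqrt{\log p/n}$. The maximum of exponentially many statistics, however, depends on the far tail, which the variance need not describe. How high does noise really score in XIM-SIS, and how does the answer depend on $M$?

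Existing results do not settle this. Lin and Han (2023) computed the null variance and proved a central limit theorem for $M=o(n^{1/4})$. The recent preprint arXiv:2612.22324 studies boundary effects and extends that theorem to all $M\to\infty$ with $M=o(n)$. For Chatterjee's original coefficient, Liu et al. (2026) proved Cramér-type moderate deviations and Xia et al. (2024) studied an extreme value statistic. These results all describe ranges in which the distribution is approximately normal. Zou et al. (2026) gave concentration inequalities for double-indexed permutation statistics, which bound the tail from above.

In this paper we determine the logarithmic asymptotics of $P(\xi_{n,M}\ge t)$ under independence for every $t\to0$ that is large compared with the standard deviation. There are four consequences. First, the normal approximation gives the correct noise level exactly when $\log p=o(M+n/M)$, so the order of $M$ that minimizes the variance also has the narrowest normal range. Second, when $M$ and $\log p$ are both of order $\sqrt n$, the $O(\sqrt n)$ observations at the ends of the sorted sample contribute as much, in order, as all the others. Third, when $\log p\gg\sqrt n$, the lowest noise level is attained by exactly those $M$ with $n/\log p\ll M\ll\log p$. Finally, we obtain the signal strength, including its constant, at which XIM-SIS starts to retain a weak feature.

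The proof treats $n\xi_{n,M}$ as the energy of a spin chain with weak interactions of long range. Cutting such a chain into blocks is a classical device (Lebowitz and Penrose, 1966). Szegő-type rate functions are known for Gaussian quadratic forms (Bercu et al., 1997; Bryc and Dembo, 1997), and the constant $\pi^2$ is familiar from the tail of the Cramér–von Mises statistic (Nikitin, 1995). We show that the Gaussian formula remains valid in the interior of the chain all the way to its singularity, and we identify the non-Gaussian contribution of the ends. The passage from ranks to independent variables is an exponentially accurate form of the Hájek representation of Lin and Han (2023).

Section 2 states the results, Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodologies and main results

Let $T$ be the event time and $C$ the censoring time, and put $Y=\min(T,C)$ and $\Delta=1(T\le C)$. We observe $n$ independent copies of $(X_1,\dots,X_p,Y,\Delta)$. Limits are taken as $n\to\infty$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio stays between two positive constants.

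### 2.1 The revised Chatterjee's rank correlation and XIM-SIS

For a pair $(V,U)$ with continuous marginals,
$$\xi(V,U)=6\int\operatorname{Var}\{P(U\le u\mid V)\}\,dF_U(u).$$
Sort a sample of $n$ pairs by the first coordinate, and let $R_i$ be the rank of the second coordinate of the $i$th pair. The coefficient of Lin and Han (2023) is
$$\xi_{n,M}=\xi_{n,M}[R]=-2+\frac{6\sum_{i=1}^n\sum_{m=1}^M\min\{R_i,R_{j_m(i)}\}}{(n+1)\{nM+M(M+1)/4\}},\tag{2.1}$$
where $j_m(i)=i+m$ if $i+m\le n$, and $j_m(i)=i$ otherwise.

Let $\hat S$ be the Kaplan–Meier estimator, evaluated at the observed times. Ties among its values are broken once, uniformly at random. XIM-SIS ranks the features by
$$\hat\omega_k=\max\{\xi_{n,M}(X_k,\hat S(Y)),\ \xi_{n,M}(\hat S(Y),X_k)\}.$$
We use the following conditions.

- **(C1)** $M\to\infty$ and $M/n\to0$.
- **(C2)** The features $X_1,\dots,X_p$ have continuous distributions, and $X_1,\dots,X_p,(Y,\Delta)$ are mutually independent.

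Condition (C2) describes pure noise and places no restriction on the law of $(T,C)$. Given the ranks of the response, each feature produces an independent uniform permutation $R$. Hence the $\hat\omega_k$ are independent copies of $\max\{\xi_{n,M}[R],\xi_{n,M}[R^{-1}]\}$.

Throughout, put
$$a=\frac nM,\qquad s=a+M,\qquad v=\frac25a+\frac8{15}M,\qquad\theta_*=\frac{\pi^2}{12}.$$
Lin and Han (2023) showed that the null variance of $n\xi_{n,M}$ is asymptotic to $v$.

### 2.2 The noise level

The answer involves two functions that do not depend on $n$ or $M$. The first describes the interior of the sorted sample. Let $\kappa_m=(2\pi)^{-1}\int_{\mathbb R}(\sin t/t)^m\,dt$, which is the density at zero of a sum of $m$ independent uniform variables on $[-1,1]$. For $0\le\theta\le\theta_*$ and $x\ge0$, define
$$B(\theta)=\sum_{m\ge2}\frac{\zeta(2m)\kappa_m}{2m}\Big(\frac{\theta}{\theta_*}\Big)^m=\frac{\theta^2}5+\frac{4\theta^3}{35}+\cdots,\qquad\beta(x)=\inf_{0<\theta<\theta_*}\frac{x+B(\theta)}\theta,\tag{2.2}$$
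where $\zeta$ is the Riemann zeta function. By Euler's product for the sine,
$$B(\theta)=-\frac1{4\pi}\int_{\mathbb R}\Big\{\log\frac{\sin\sqrt{y_t}}{\sqrt{y_t}}+\frac{y_t}6\Big\}dt,\qquad y_t=12\theta\,\frac{\sin t}t.$$
Since $\kappa_m\asymp m^{-1/2}$, we have $B(\theta_*)<\infty$ and $B'(\theta)\to\infty$ as $\theta\uparrow\theta_*$. Thus, for $x>0$, $\beta(x)=B'(\theta)$ at the unique $\theta$ with $\theta B'(\theta)-B(\theta)=x$.

The second function describes one end of the sorted sample. A *profile* is a measurable family $\mu=(\mu_y)_{y>0}$ of probability measures on $[0,1]$. Here $\mu_y$ represents the distribution of the normalized ranks near position $yM$. Put $m_y(u)=\mu_y([0,u])-u$ and $b(u)=3(1-u)^2-1$. Write $\mathrm{KL}$ for relative entropy with respect to the uniform law, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$. Define
$$\mathcal I(\mu)=\int_0^\infty\mathrm{KL}(\mu_y)\,dy,\qquad\mathcal E(\mu)=3\iint_{|y-y'|\le1}\langle m_y,m_{y'}\rangle\,dy\,dy'+\int_0^1(1-y)\int b\,d\mu_y\,dy,$$
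$$\sigma(x)=\sup\{\mathcal E(\mu):\mathcal I(\mu)\le x\}.\tag{2.3}$$

The noise level is obtained by dividing a budget $L$ between the interior and the two ends:
$$q(L)=\max_{\substack{\ell_0+\ell_1+\ell_2=L\\ \ell_j\ge0}}\Big\{a\,\beta\Big(\frac{\ell_0}a\Big)+M\sigma\Big(\frac{\ell_1}M\Big)+M\sigma\Big(\frac{\ell_2}M\Big)\Big\}.\tag{2.4}$$

**Theorem 2.1 (Null tail).** *Assume (C1), and let $R$ be a uniform permutation. For every sequence $L\to\infty$ with $L=o(n)$,*
$$\log P\big(n\,\xi_{n,M}[R]\ge q(L)\big)\sim-L.$$

The function $q$ is continuous and strictly increasing, and $q(L)\asymp\sqrt{sL}+L$. The theorem therefore covers $P(\xi_{n,M}\ge t)$ for all $\sqrt v/n\ll t\ll1$.

In practice one keeps the $d$ features with the largest utilities, for example $d=\lceil n/\log n\rceil$. Let $\hat\omega_{(d)}$ be the $d$th largest of $\hat\omega_1,\dots,\hat\omega_p$.

**Theorem 2.2 (Maximum spurious correlation).** *Assume (C1) and (C2). Let $d=d_n\ge1$, and suppose that $L=\log(p/d)\to\infty$ and $L=o(n)$. Then*
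$$n\,\hat\omega_{(d)}/q(L)\to1\quad\text{in probability}.$$

The case $d=1$ gives the maximum. The upper bound needs only that each feature is independent of $(Y,\Delta)$, so it allows arbitrary dependence among the features. The next result says exactly when (2.4) reduces to the two simplest forms.

**Corollary 2.1 (Three regimes).** *We always have $q(L)\ge\max\{\sqrt{2vL},\,12L/\pi^2\}$. Moreover:*

1. *$q(L)\sim\sqrt{2vL}$ if and only if $L=o(M+n/M)$.*
2. *$q(L)\sim12L/\pi^2$ if and only if $M+n/M=o(L)$.*
3. *If $M=o(\sqrt n)$, then $q(L)\sim(n/M)\,\beta(ML/n)$, including in the transition range $L\asymp n/M$.*

We now add a weak active feature $X_0$.

- **(C3)** The law of $(Y,\Delta)$ does not depend on $n$, $Y$ is continuous, and $P(\Delta=1\mid Y)\ge\eta>0$. The feature $X_0$ has a continuous distribution function $F_0$. The joint law of $F_0(X_0)$ and $(Y,\Delta)$ has density $1+\delta_n\psi$ with respect to the product of their laws, where $\psi$ is fixed and bounded.

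The density condition holds, for instance, if $C$ is independent of $(X_0,T)$ and the copula of $(X_0,T)$ has density $1+\delta_n\psi_0$ with $\psi_0$ bounded. Put $\omega_0=\max\{\xi(X_0,Y),\xi(Y,X_0)\}$.

**Theorem 2.3 (Sure screening boundary).** *In addition to the assumptions of Theorem 2.2, assume (C3) and $M\asymp\sqrt n$. Suppose that $n\omega_0/q(L)\to c_0\in(0,\infty)$. The probability that XIM-SIS ranks $X_0$ among the top $d$ of $X_0,\dots,X_p$ tends to one if $c_0>1$, and to zero if $c_0<1$.*

The signal that matters is thus the dependence of $X_0$ on the observed time $Y$, although the procedure is designed for the event time $T$.

## 3. Examples

**Example 1.** Let $M\sim\sqrt n$ and $\log p\sim n^\alpha$ with $0<\alpha<1$. The maximum spurious utility is asymptotic to the following values.

| Range | $\max_k\hat\omega_k$ |
|---|---|
| $\alpha<1/2$ | $\sqrt{28/15}\;n^{\alpha/2-3/4}$ |
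| $\alpha=1/2$ | $n^{-1/2}\max_{x_0+x_1+x_2=1}\{\beta(x_0)+\sigma(x_1)+\sigma(x_2)\}$ |
| $\alpha>1/2$ | $(12/\pi^2)\,n^{\alpha-1}$ |

Each value is smaller than $\sqrt{\log p/n}$ by a power of $n$. The constant in the middle row is strictly larger than both $\sqrt{28/15}$ and $12/\pi^2$. All three $x_j$ are positive at its maximum, because $\beta$ and $\sigma$ have infinite slope at zero and are locally Lipschitz elsewhere (Lemma A.2).

**Example 2.** The normal approximation with a Bonferroni correction suggests the threshold $\sqrt{2v\log p}/n$. Suppose that $\log p=o(n)$ and that $(\log p)/s$ is bounded away from zero. By Corollary 2.1 and (A.4) below, this threshold is eventually less than $q((1-c)\log p)/n$ for some $c>0$. By Theorem 2.1, at least $p^{c-o(1)}$ noise features pass it with probability tending to one. If $\log p\gg s$, the number is $p^{1-o(1)}$.

**Example 3.** Consider choosing $M$, subject to (C1), to minimize the noise level to first order. If $\log p=o(\sqrt n)$, every $M$ is in the normal range, and the optimal choices are $M\sim\sqrt{3n}/2$. If $\log p\gg\sqrt n$, the optimal choices are exactly those with $n/\log p\ll M\ll\log p$. When $\log p=n^{0.8}$, for instance, $M=n^{0.25}$ has the same noise level as $M=\sqrt n$ and smooths far less.

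## 4. Conclusion and Discussion

The noise level of XIM-SIS is $q(\log p)/n$ for all $M$ satisfying (C1) and all $p\to\infty$ with $\log p=o(n)$. Our results are of first order and do not give a limit distribution for the centered maximum. The function $\sigma$ is characterized variationally, and we have no closed form for it.

The end terms in (A.2) reward small ranks at the left end and large ranks at the right end. In XIM-SIS they favor features whose large values shorten survival. This is consistent with Example 2 of Chen et al. (2026), where features with coefficients $+1$ and $-1$ are selected with frequencies $0.984$ and $0.696$ in one setting. Our asymptotic results do not quantify that finite-sample effect.

## Appendix A. Proof of Main Theorems

Below, $C$ and $c$ are positive constants that do not depend on $n$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

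Let $\Phi(u)\in L^2(0,1)$ be the function $t\mapsto1(u\le t)-t$. In the basis $\sqrt2\sin(k\pi t)$, its coordinates are $\varphi_k(u)/(k\pi)$, where $\varphi_k(u)=\sqrt2\cos(k\pi u)$. With $\lambda_k=(k\pi)^{-2}$,
$$h(u,u'):=\langle\Phi(u),\Phi(u')\rangle=\frac13-\max(u,u')+\frac{u^2+u'^2}2=\sum_{k\ge1}\lambda_k\varphi_k(u)\varphi_k(u').\tag{A.1}$$
Note that $\sum_k6\lambda_k=1$, $\sum_k\lambda_k^2=1/90$, $6h(u,0)=b(u)$ and $h(1-u,1-u')=h(u,u')$. Also $-1\le b\le2$, $\int b=0$ and $\int b^2=4/5$.

For a symmetric matrix $G$ and $z_1,\dots,z_n\in L^2(0,1)$, put $Q_G(z)=6\sum_{i,j}G_{ij}\langle z_i,z_j\rangle$. Let
$$A_{ij}=\frac{1(0<|i-j|\le M)}{2M},\qquad w_i=\Big(1-\frac{i-1}M\Big)_+,$$
so that $\|A\|\le1$ and $\|A\|_F^2\le a/2$. We call the indices *sites* and the pairs with $A_{ij}>0$ *edges*. Define
$$H(z)=Q_A(z)+6\sum_i\big\langle w_i\Phi(0)+w_{n+1-i}\Phi(1),\,z_i\big\rangle.\tag{A.2}$$

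Unless stated otherwise, $z_i=\Phi(U_i)$ with independent uniform $U_i$, and we omit the argument $z$. We write $\bar z=n^{-1}\sum_iz_i$ and
$$W=H-6n\|\bar z\|^2,\qquad\rho=\sqrt{sL}+L.$$
Finally, $Q^{(N)}$ denotes $Q_A$ for a chain of $N$ sites.

**Lemma A.1.** *For $f\in L^2(0,1)$, we have $\log Ee^{\langle f,z_1\rangle}\le\|f\|^2/(2\pi^2)$. For every probability measure $\nu$ on $[0,1]$, we have $\|\int\Phi\,d\nu\|^2\le2\,\mathrm{KL}(\nu)/\pi^2$.*

**Proof.** The first Lebedev–Milin inequality (Duren, 1983, Section 5.1), combined with Parseval's identity, states that
$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(2\operatorname{Re}\sum_{k\ge1}\alpha_ke^{ikt}\Big)dt\le\exp\Big(\sum_{k\ge1}k|\alpha_k|^2\Big).$$
Take $\alpha_k=f_k/(\sqrt2k\pi)$, where $f_k$ are the sine coordinates of $f$. The left side is $Ee^{\langle f,z_1\rangle}$, and the exponent on the right is $\sum_kf_k^2/(2\pi^2k)$. This proves the first claim.

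For $m=\int\Phi\,d\nu$, the entropy inequality gives $\langle f,m\rangle\le\mathrm{KL}(\nu)+\|f\|^2/(2\pi^2)$. Take $f=\pi^2m$. ∎

**Lemma A.2.** *Let $(f,c_f)$ be $(\beta,4/5)$ or $(\sigma,8/15)$.*

1. *The function $f(x)-x/\theta_*$ is nondecreasing, bounded, and zero at $x=0$.*
2. *$f(x)>\sqrt{c_fx}$ for all $x>0$, and $f(x)\sim\sqrt{c_fx}$ as $x\downarrow0$.*
3. *$f(x)-f(tx)\le C(1-t)(x+\sqrt x)$ for $0\le t\le1$.*

*Consequently $f$ is continuous, and*
$$q(L)-L/\theta_*\asymp\min\{\sqrt{sL},s\},\qquad q(L)\asymp\rho,\tag{A.3}$$
$$(1-t)L/\theta_*\le q(L)-q(tL)\le C(1-t)\rho.\tag{A.4}$$
*If $L=o(s)$, then $q(L)\sim\sqrt{2vL}$.*

**Proof.** *Step 1: the function $\beta$.* Part 1 follows from
$$\beta(x)-x/\theta_*=\inf_\theta\{x(\theta^{-1}-\theta_*^{-1})+B(\theta)/\theta\}.$$
Part 2 holds because the infimum in (2.2) is attained, $B(\theta)>\theta^2/5$, and $B(\theta)\sim\theta^2/5$ at zero. Part 3 follows from concavity and $\beta(x)\le C(x+\sqrt x)$.

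*Step 2: parts 1 and 3 for $\sigma$.* Suppose $\mathcal I(\mu)\le x$. By Lemma A.1, the quadratic part of $\mathcal E(\mu)$ is at most $6\int\|m_y\|^2dy\le x/\theta_*$ in absolute value. The linear part is at most $\min\{1,C\sqrt x\}$ in absolute value. Hence $\sigma(x)\le x/\theta_*+1$ and $\sigma(0)=0$.

Mixing each $\mu_y$ with the uniform law, with weights $t$ and $1-t$, replaces $m_y$ by $tm_y$ and gives $\mathcal I\le tx$. This proves part 3.

The functional $\mathcal E$ is continuous in $(m_y)$ for the norm $(\int\|m_y\|^2dy)^{1/2}$. We may therefore restrict (2.3) to profiles that are uniform for large $y$. On a distant interval, change such a profile to the density $1+\delta\varphi_1$, choosing the length so that $\mathcal I$ increases by $x'$. As $\delta\to0$, the length is asymptotic to $2x'/\delta^2$ and the gain in $\mathcal E$ tends to $12x'/\pi^2$. Thus $\sigma(x+x')\ge\sigma(x)+x'/\theta_*$, which completes part 1.

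*Step 3: part 2 for $\sigma$.* By the entropy inequality, for $t>0$ the linear part of $\mathcal E$ is at most
$$\frac1t\Big\{x+\int_0^1\log Ee^{t(1-y)b(U_1)}dy\Big\}=\frac xt+\frac{2t}{15}+O(t^2).$$
Taking $t=\sqrt{15x/2}$ gives $\sigma(x)\le\sqrt{8x/15}+O(x)$ as $x\downarrow0$.

For the lower bound, let $\mu_y$ have density $1+t(1-y)_+b$, where $0<t\le1$. Then $m_y(u)=t(1-y)_+\{(1-u)-(1-u)^3\}$, and direct integration gives $\mathcal E=\frac4{15}t(1+\frac3{14}t)$. For $g\ge-1$ we have $(1+g)\log(1+g)-g\le(g^2+g_-^3)/2$. Since $\int b_-^3\le\int b_-<2/5$,
$$\mathcal I\le x_t:=\tfrac2{15}t^2\big(1+\tfrac38t\big).$$
Now $\sqrt{8x_t/15}=\frac4{15}t\sqrt{1+3t/8}<\mathcal E$, which proves the strict inequality for $x\le11/60$. For larger $x$, the slope of $\sqrt{8x/15}$ is less than $1<1/\theta_*$, so part 1 extends the inequality.

*Step 4: the function $q$.* Parts 1 and 2 give $f(x)-x/\theta_*\asymp\min\{\sqrt x,1\}$, which implies (A.3). Parts 1 and 3 imply (A.4).

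Write $(S_0,S_1,S_2)=(a,M,M)$, and let $c_{(j)}$ be the corresponding values of $c_f$, so that $\sum_jc_{(j)}S_j=2v$. For every $\varepsilon>0$ we have $0\le f(x)-\sqrt{c_fx}\le\varepsilon\sqrt x+C_\varepsilon x$. By Cauchy–Schwarz, the maximum of $\sum_j\sqrt{c_{(j)}S_j\ell_j}$ is $\sqrt{2vL}$, attained at
$$\ell_j=c_{(j)}S_jL/(2v).\tag{A.5}$$
The last claim follows. ∎

The next lemma collects known inequalities.

**Lemma A.3.** *Let $x$ be a centered random vector in $[-1,1]^n$. Suppose its coordinates are either independent or a uniform random rearrangement of fixed numbers. For symmetric $G$, $u\in\mathbb R^n$ and $t>0$,*
$$P(|x^\top Gx-Ex^\top Gx|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|G\|_F^2},\frac t{\|G\|}\Big\}\Big),\qquad P(|u^\top x|\ge t)\le2e^{-ct^2/|u|^2}.$$

For independent coordinates these are the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Hoeffding's inequality. For rearrangements, Adamczak et al. (2016) show that convex 1-Lipschitz functions of $x$ have sub-Gaussian tails with an absolute constant. Adamczak (2015) shows that this property implies the quadratic inequality.

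Integrating the tail shows that the centered quadratic form has $L^r$ norm at most $C(\sqrt r\|G\|_F+r\|G\|)$ for $r\ge1$. Its log moment generating function is at most $Ct^2\|G\|_F^2$ for $|t|\le c/\|G\|$. By (A.1), $Q_G$ is a convex combination of the forms $\sum_{i,j}G_{ij}\varphi_k(U_i)\varphi_k(U_j)$. Hence, if $G$ has zero diagonal, then for $|t|\le c/\|G\|$ and $r\ge1$,
$$\log Ee^{tQ_G}\le Ct^2\|G\|_F^2,\qquad P\{|Q_G|>C(\sqrt r\|G\|_F+r\|G\|)\}\le e^{-r}.\tag{A.6}$$

We also use a variance bound. If the $z_i$ are independent with $\|z_i\|\le1$ and arbitrary means, the Hoeffding decomposition and $\|A\|\le1$ give
$$\operatorname{Var}H(z)\le C\Big(s+\sum_i\|Ez_i\|^2\Big).\tag{A.7}$$

**Lemma A.4.** *Let $R_i$ be the rank of $U_i$, let $1\le r\le n$, and put $\delta=\sqrt{r/n}$. With probability at least $1-3e^{-r}$, we have $\|\bar z\|\le\delta$ and*
$$\Big|\Big(n+\frac{M+1}4\Big)\xi_{n,M}[R]-W\Big|\le C\big\{\delta\log(e/\delta)(\sqrt{rs}+r)+M\delta+1\big\}.$$

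**Proof.** *Step 1: an identity.* Put $u_i=R_i/(n+1)$ and $z_i'=\Phi(u_i)$. By (A.1),
$$\min(u,u')=\tfrac13-h(u,0)-h(u',0)+h(u,u'),\qquad u-\tfrac12+h(u,0)=h(u,1).$$
Site $i$ lies on $M(2-w_i-w_{n+1-i})$ edges and is paired with itself $Mw_{n+1-i}$ times in (2.1). On substituting, the constant terms cancel and we obtain
$$\Big(n+\frac{M+1}4\Big)\xi_{n,M}[R]=H(z')-2\sum_ib(u_i)=H(z')+O(1).$$
Since $\|\bar z'\|\le1/n$, the right side equals $H(z'-\bar z')+O(1)$.

*Step 2: replacing ranks.* Let $F_n$ be the empirical distribution function of the $U_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_t|F_n(t)-t|\le\delta$ outside an event of probability $2e^{-2r}$. In that case $\|\bar z\|\le\delta$ and $|U_{(j)}-j/(n+1)|\le2\delta$ for all $j$.

Condition on such order statistics. The permutation $R$ is still uniform. Let $x^k$ and $y^k$ be the vectors $(\varphi_k(u_i))_i$ and $(\varphi_k(U_i))_i$, each centered at its average. They are rearrangements of fixed vectors by the same permutation, and
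$$\|x^k+y^k\|_\infty\le C,\qquad\|x^k-y^k\|_\infty\le C\min(1,k\delta).$$
We have
$$Q_A(z'-\bar z')-Q_A(z-\bar z)=\sum_k6\lambda_k(x^k-y^k)^\top A(x^k+y^k).$$

In each term, scale both vectors to supremum norm one, polarize, and apply Lemma A.3. The means are harmless, since a centered rearrangement $x$ in $[-1,1]^n$ has $|Ex^\top Ax|\le n/(n-1)$. The conditional $L^r$ norm of the sum is therefore at most
$$C\sum_kk^{-2}\min(1,k\delta)(\sqrt{ra}+r)\le C\delta\log(e/\delta)(\sqrt{ra}+r).$$
Since $b$ is Lipschitz, Lemma A.3 bounds the $L^r$ norm of the difference of the linear parts by $C\delta\sqrt{rM}$. By Markov's inequality, $|H(z'-\bar z')-H(z-\bar z)|$ exceeds $e$ times the sum of these bounds with probability at most $e^{-r}$.

*Step 3: removing the centering.* All but at most $2M$ rows of $A$ sum to one. Expanding gives $H(z-\bar z)=W+O(M\|\bar z\|)$. ∎

**Lemma A.5.** *For $0<\theta<\theta_*$ there is a constant $C_\theta$ such that $\log Ee^{\theta Q_G}\le C_\theta\|G\|_F^2$ for every symmetric $G$ with zero diagonal and $\|G\|\le1$.*

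**Proof.** Fix $\theta'\in(\theta,\theta_*)$ and an integer $J$. Write $G=G_1+G_2$, where $G_1$ is the spectral part with eigenvalues exceeding $1/J$ in absolute value. Then $|\operatorname{tr}G_2|\le\operatorname{tr}|G_1|\le J\|G\|_F^2$. Write $z_i=z_i'+z_i''$, where $z_i'$ is the projection on the first $J$ basis functions. We have
$$Q_G\le Q_{|G_1|}(z')+Q',\qquad Q'=Q_{G_2}(z')+Q_G(z'').$$

Here $|EQ'|\le J\|G\|_F^2$, $\|G_2\|\le1/J$ and $\sum_{k>J}6\lambda_k\le1/J$. Lemma A.3 and convexity give
$$\log Ee^{tQ'}\le(tJ+Ct^2)\|G\|_F^2\qquad\text{for }0<t\le cJ.$$

Let $g=(g_i)$ consist of independent standard Gaussian vectors in the span of the first $J$ basis functions. By Lemma A.1,
$$\begin{aligned}Ee^{\theta'Q_{|G_1|}(z')}&=E\exp\Big\{\sqrt{12\theta'}\sum_i\big\langle(|G_1|^{1/2}g)_i,z_i\big\rangle\Big\}\\&\le E\exp\Big\{\frac{\theta'}{2\theta_*}\sum_{i,j}|G_1|_{ij}\langle g_i,g_j\rangle\Big\}=\det\Big(I-\frac{\theta'}{\theta_*}|G_1|\Big)^{-J/2}.\end{aligned}$$
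Since $\theta'<\theta_*$, the logarithm of the last expression is at most $C_{\theta'}J^2\|G\|_F^2$.

Choose $J$ with $cJ\ge\theta\theta'/(\theta'-\theta)$, and apply Hölder's inequality with exponents $\theta'/\theta$ and $\theta'/(\theta'-\theta)$. ∎

**Lemma A.6.** *Assume (C1), let $N\sim n$, and put $D_N=N^{-1}\|\sum_{i\le N}z_i\|^2$. For $0<\theta<\theta_*$,*
$$a^{-1}\log Ee^{\theta Q^{(N)}}\to B(\theta),\qquad a^{-1}\log Ee^{\theta(Q^{(N)}-12D_N)}\to B(\theta).$$
*Consequently, for fixed $x,\varepsilon>0$,*
$$P\{Q^{(N)}\ge a(\beta(x)+\varepsilon)\}\le e^{-a(x-o(1))},\qquad P\{Q^{(N)}-12D_N\ge a(\beta(x)-\varepsilon)\}\ge e^{-a(x+o(1))}.$$

**Proof.** *Step 1: one block.* Fix an integer $K$ and put $\Xi=Q^{(KM)}$. Let $\nu_l$ be the nonzero eigenvalues of the kernel $\frac121(|y-y'|\le1)$ on $[0,K]$. They satisfy $|\nu_l|\le1$, and the orthonormal eigenfunctions $f_l$ are continuous.

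Truncate the expansions of this kernel and of $h$ at $l,k\le J$. This replaces $\Xi$ by
$$6\sum_{l,k\le J}\nu_l\lambda_k\Big[\Big\{M^{-1/2}\sum_if_l(i/M)\varphi_k(U_i)\Big\}^2-M^{-1}\sum_if_l(i/M)^2\varphi_k(U_i)^2\Big].$$
The terms of the error belonging to different pairs of sites are uncorrelated. Its variance is a Riemann sum whose limit tends to zero as $J\to\infty$. By the central limit theorem and the law of large numbers, $\Xi$ therefore converges in law to $6\sum_{l,k}\nu_l\lambda_k(g_{lk}^2-1)$, with independent standard normal $g_{lk}$.

Lemma A.5 gives uniform integrability, so
$$\log Ee^{\theta\Xi}\to B_K(\theta):=\sum_{m\ge2}\frac{\zeta(2m)}{2m}\Big(\frac\theta{\theta_*}\Big)^m\sum_l\nu_l^m.$$
The trace $\sum_l\nu_l^m$ is the integral of the kernel over closed paths of length $m$ in $[0,K]$. It lies between $(K-2m)_+\kappa_m$ and $K\kappa_m$. Hence $B_K\le KB$ and $B_K/K\to B$ as $K\to\infty$.

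*Step 2: upper bound.* For $k=1,\dots,K$, cut the chain after each site in $kM+KM\mathbb Z$. Let $Q_k$ be $Q^{(N)}$ with the edges across these cuts removed. Each edge is removed for at most one $k$. Thus
$$Q^{(N)}=K^{-1}\sum_kQ_k+Q_G,\qquad0\le G\le A/K\ \text{ entrywise}.$$
In particular $\|G\|\le1/K$ and $\|G\|_F^2\le Ca/K^2$.

Each $Q_k$ is a sum of $(1+o(1))a/K$ independent copies of $\Xi$ and at most two shorter blocks. The shorter blocks are controlled by Lemma A.5. Fix $\theta'\in(\theta,\theta_*)$. For large $K$, Hölder's inequality, Jensen's inequality over $k$ and (A.6) give
$$\limsup a^{-1}\log Ee^{\theta Q^{(N)}}\le B(\theta')+C_{\theta,\theta'}/K^2.$$
Let $K\to\infty$ and then $\theta'\downarrow\theta$.

*Step 3: means in a tilted block.* Let $\tilde E$ denote expectation under the density $e^{\theta\Xi}/Ee^{\theta\Xi}$, and put $\bar m=\max_i\|\tilde Ez_i\|$. We claim that $\bar m=O(1/M)$ for fixed $K$.

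Write $\Xi=\Xi_i+\langle z_i,\tau_i\rangle$, where $\tau_i=12\sum_jA_{ij}z_j$. Under the original law, $(\Xi_i,\tau_i)$ is independent of $z_i$. Also $\tau_i$ is bounded and $E\|\tau_i\|^{2r}\le C_rM^{-r}$ for each $r$. Hölder's inequality and Lemma A.5 give $\tilde E\|\tau_i\|^2=O(1/M)$.

Let $\Gamma$ be the covariance operator of $z_1$, so that $\|\Gamma\|=\pi^{-2}$. For bounded $\tau$,
$$E\,z_1e^{\theta\langle z_1,\tau\rangle}=\theta\Gamma\tau+O(\|\tau\|^2).$$
Integrate out $z_i$ and use $e^{\theta\Xi_i}=e^{\theta\Xi}\{1+O(\|\tau_i\|)\}$. This gives
$$\tilde Ez_i=\theta\Gamma\,\tilde E\tau_i+O(1/M).$$
Since $\|\tilde E\tau_i\|\le12\bar m$, we get $\bar m\le(\theta/\theta_*)\bar m+O(1/M)$, which proves the claim. Hölder's inequality also gives $\tilde E\|\sum_{i\le KM}z_i\|^2=O(M)$.

*Step 4: lower bound.* Tilt the $\lfloor N/(KM)\rfloor$ complete blocks independently, and leave the remaining sites unchanged. The edges not contained in one of these blocks have independent endpoints. They contribute $O(N\bar m^2)=o(a)$ to $\tilde EQ^{(N)}$. Moreover, $\tilde ED_N\le N\bar m^2+O(1)=o(a)$. Jensen's inequality under the tilted law yields
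$$\log Ee^{\theta(Q^{(N)}-12D_N)}\ge\lfloor N/(KM)\rfloor\log Ee^{\theta\Xi}-o(a).$$
Letting $K\to\infty$ and using $D_N\ge0$, we obtain both limits.

*Step 5: tails.* Choose $\theta$ with $\theta B'(\theta)-B(\theta)=x$. The upper tail bound is Chernoff's inequality. For the lower bound, tilt by $e^{\theta(Q^{(N)}-12D_N)}$. Since the limit $B$ is differentiable at $\theta$, the ratio $(Q^{(N)}-12D_N)/a$ converges in tilted probability to $B'(\theta)=\beta(x)$. Undoing the tilt gives the bound. ∎

**Lemma A.7.** *Put $\Lambda^{(K)}=Q^{(KM)}+\sum_{i\le M}w_ib(U_i)$, and fix $x,\varepsilon>0$. As $M\to\infty$,*
$$P\{\Lambda^{(K)}\ge M(\sigma(x)+\varepsilon)\}\le e^{-M(x-o(1))}$$
*for every fixed integer $K\ge1$, and*
$$P\{\Lambda^{(K)}\ge M(\sigma(x)-\varepsilon)\}\ge e^{-M(x+o(1))}$$
*for every sufficiently large fixed $K$.*

**Proof.** Divide $(0,K]$ into cells of length $1/J$. On each cell, let $\hat\mu_y$ be the empirical law of the $U_i$ with $i/M$ in that cell. Let $\hat\mu_y$ be uniform for $y>K$. The function $1(|y-y'|\le1)$ is constant on all but $O(KJ)$ products of two cells. Therefore, uniformly over the data,
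$$|\Lambda^{(K)}/M-\mathcal E(\hat\mu)|\le CK/J+o(1).$$

The cells are independent. By Sanov's theorem (Dembo and Zeitouni, 1998), $\hat\mu$ satisfies a large deviation principle on the space of such step profiles, with speed $M$ and rate $\mathcal I$. The functional $\mathcal E$ is weakly continuous on this space because $h$ is continuous.

On the closed set $\{\mathcal E\ge\sigma(x)+\varepsilon/2\}$ we have $\mathcal I>x$. Taking $J$ large gives the upper bound.

For the lower bound, choose a profile with $\mathcal I\le x$ and $\mathcal E>\sigma(x)-\varepsilon/2$. Make it uniform beyond $K$, and then average it over each cell. Neither operation increases $\mathcal I$. If $K$ and then $J$ are large, the result still lies in the open set $\{\mathcal E>\sigma(x)-\varepsilon/2\}$, by the $L^2$ continuity noted in the proof of Lemma A.2. The large deviation lower bound for this set finishes the proof. ∎

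**Proof of Theorem 2.1.** By passing to subsequences, we may assume that $L/s$ converges in $[0,\infty]$ and that $a/s$ converges. We show that, for every $\varepsilon>0$,
$$P\{W\ge q(L)+\varepsilon\rho\}\le e^{-(1-o(1))L},\qquad P\{W\ge q(L)-\varepsilon\rho\}\ge e^{-(1+o(1))L}.\tag{A.8}$$

This is enough. With $r=3L$, the error in Lemma A.4 is $o(\rho)$, because $\delta\to0$ and $M\delta=\sqrt{3LM}\sqrt{M/n}$. Since $q(L)\asymp\rho$ and $M=o(n)$, (A.8) then holds with $n\xi_{n,M}$ in place of $W$. For fixed $t\in(0,1)$, Lemma A.2 shows that $|q((1\pm t)L)-q(L)|/\rho$ is bounded away from zero along the subsequence. Applying (A.8) to $(1\pm t)L$ and letting $t\to0$ proves the theorem.

***Case 1: $L=o(s)$.*** Here $q(L)\sim\sqrt{2vL}$ and $L=o(\rho)$. By Lemma A.4, $|W-H|\le18L$ outside an event of probability $3e^{-3L}$.

Fill $\{M+1,\dots,n-M\}$ with consecutive blocks of length $KM$, leaving fewer than $KM$ sites over. Let $G$ be the part of $A$ formed by the edges not contained in a block. Then $\|G\|\le1$ and $\|G\|_F^2\le C(a/K+K)$. By (A.6), outside an event of probability $e^{-3L}$,
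$$|Q_G|\le\{CK^{-1/2}+o(1)\}\rho.$$

The remainder $H'=H-Q_G$ is a sum of $O(s)$ independent centered variables, namely the block forms and the $2M$ linear terms. For fixed $K$, their moment generating functions are uniformly bounded near zero. The variance of $H'$ is
$$v'=\tfrac45\|A-G\|_F^2+\tfrac85\sum_iw_i^2=v\{1+O(1/K)+o(1)\}.$$
Thus $\log Ee^{\theta H'}\sim\theta^2v'/2$ whenever $\theta\to0$. By the Gärtner–Ellis theorem, $H'/\sqrt{v'L}$ satisfies a large deviation principle with speed $L$ and rate $x^2/2$. Taking $K$ large proves (A.8).

***Case 2: $s=o(L)$.*** Here $q(L)\sim L/\theta_*$ and $\rho\sim L$. We have $W\le Q_A+2(M+1)$. The upper bound follows from Lemma A.5 and Chernoff's inequality with $\theta$ close to $\theta_*$.

For the lower bound, put $\delta=\sqrt{2L/n}$. Let the $U_i$ be independent, with density $1+\delta\varphi_1$ for $i\le n/2$ and $1-\delta\varphi_1$ for $i>n/2$. Under this law the log likelihood ratio has mean $(1+o(1))L$ and variance $O(L)$. The mean of $H$ is
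$$(1+o(1))\,6n\delta^2/\pi^2+O(M)\sim L/\theta_*.$$
Its variance is $O(L)$ by (A.7), and $n\|\bar z\|^2$ has bounded mean. Hence $W/L\to1/\theta_*$ in probability. Changing back to the uniform law proves the lower bound.

***Case 3: $L\asymp s$.*** Here $\rho\asymp L$. Put $t_0(\ell)=a\beta(\ell/a)$ and $t_1(\ell)=t_2(\ell)=M\sigma(\ell/M)$.

*Upper bound.* For $k=1,\dots,K$, let $H^{(k)}$ be $H$ with the edges removed that cross a cut after site $kM$ or after site $n-kM$. For large $n$,
$$W\le H=K^{-1}\sum_kH^{(k)}+Q_G,\qquad0\le G\le A/K.$$
By (A.6), we can fix $K$ so that $Q_G\le\varepsilon L$ outside an event of probability $e^{-3L}$. It remains to bound the tail of each $H^{(k)}$.

Write $H^{(k)}=H_0+H_1+H_2$, where $H_0$ is the middle part and $H_1,H_2$ are the end parts. They are independent. The variable $H_0$ has the law of $Q^{(n-2kM)}$, and by reflection both $H_1$ and $H_2$ have the law of $\Lambda^{(k)}$. For fixed $y>0$,
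$$P\{H_j>t_j(yL)+\varepsilon L\}\le e^{-(y-o(1))L}.\tag{A.9}$$
If $S_j\asymp L$, this is Lemma A.6 or Lemma A.7. If $a=o(L)$, the bound for $j=0$ follows from Lemma A.5 and $t_0(yL)\ge yL/\theta_*$. If $M=o(L)$, the events for $j=1,2$ are eventually empty, since $|H_j|=O(M)$.

Suppose that $H^{(k)}>q(L)+3\varepsilon L$, and fix an integer $J$. Let $y_j^+$ be the smallest $y\in\{1/J,2/J,\dots,1\}$ with $H_j\le t_j(yL)+\varepsilon L$. Put $y_j^+=1+1/J$ if there is none. By (2.4), $\sum_jy_j^+>1$. The numbers $y_j=y_j^+-1/J$ thus have sum at least $1-3/J$, and the event in (A.9) occurs with $y=y_j$ whenever $y_j>0$. Independence and a union bound give
$$P\{H^{(k)}>q(L)+3\varepsilon L\}\le(J+1)^3e^{-(1-3/J-o(1))L}.$$
Since $J$ and $\varepsilon$ are arbitrary, the upper bound in (A.8) follows.

*Lower bound.* Take a maximizer in (2.4). If $S_j=o(L)$, move the budget $\ell_j$ to a part with $S_{j'}\asymp L$. By part 1 of Lemma A.2, this lowers the sum by at most $o(L)$. Along a further subsequence, each $j$ then satisfies one of two alternatives:

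- $\ell_j=o(L)$, and hence $t_j(\ell_j)=o(L)$;
- $S_j\asymp L$, and $\ell_j/S_j$ has a finite positive limit.

Split the chain into two end segments of $KM$ sites, two adjacent buffers of $M$ sites, and a middle segment of $N=n-2(K+1)M$ sites. Let $H_1,H_2,H_0$ be the parts of $H$ belonging to the two end segments and the middle segment. Compute $D_N$ from the middle segment. Consider the three independent events
$$H_0-12D_N\ge t_0(\ell_0)-\varepsilon L,\qquad H_j\ge t_j(\ell_j)-\varepsilon L\quad(j=1,2).$$
Under the first alternative the corresponding event has probability tending to one, by Chebyshev's inequality and $ED_N=1/6$. Under the second, Lemma A.6 or Lemma A.7 bounds its probability below by $e^{-\ell_j-o(L)}$, provided $K$ is large. The intersection therefore has probability at least $e^{-(1+o(1))L}$.

Every remaining edge touches a buffer. Given all sites outside the buffers, these edges contribute a variable with mean zero and variance $O(M)$. It is at least $-\varepsilon L$ with conditional probability tending to one. Finally,
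$$6n\|\bar z\|^2\le12D_N+O(M^2/n)=12D_N+o(L).$$
Thus $W\ge q(L)-5\varepsilon L$ with probability at least $e^{-(1+o(1))L}$. ∎

**Proof of Theorem 2.2.** Both $R$ and $R^{-1}$ are uniform. So $P(\hat\omega_k\ge u)$ lies between $P(\xi_{n,M}[R]\ge u)$ and twice that value. Fix $t\in(0,1)$. By Theorem 2.1, the number of $k$ with $n\hat\omega_k\ge q((1\pm t)L)$ is binomial with mean $d\,e^{(\mp t+o(1))L}$. Markov's and Chebyshev's inequalities give, with probability tending to one,
$$q((1-t)L)\le n\hat\omega_{(d)}<q((1+t)L).$$
By (A.3) and (A.4), both bounds are $q(L)\{1+O(t)\}$. Let $t\to0$. ∎

**Proof of Corollary 2.1.** The inequality, part 2 and the sufficiency in part 1 follow from Lemma A.2.

For the necessity in part 1, pass to a subsequence along which $L/s$ has a limit in $(0,\infty]$. If the limit is infinite, then $q(L)\asymp L\gg\sqrt{vL}$. Otherwise use the split (A.5). The ratios $\ell_j/S_j$ stay in a compact subset of $(0,\infty)$, on which $f(x)\ge(1+c)\sqrt{c_fx}$. Hence $q(L)\ge(1+c)\sqrt{2vL}$.

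For part 3, Lemma A.2 gives $0\le q(L)-a\beta(L/a)\le C\sqrt{ML}$, which is $o(\rho)$ when $M=o(a)$. ∎

**Proof of Theorem 2.3.** By Theorem 2.2, it suffices to show that $\hat\omega_0/\omega_0\to1$ in probability. Under (C3), $\omega_0$ is a constant multiple of $\delta_n^2$. Hence $n\delta_n^2\asymp q(L)$.

Let $P_1$ be the law of the sample of $(X_0,Y,\Delta)$, and let $P_0$ be the law with the same marginals under which $X_0$ is independent of $(Y,\Delta)$. Then $E_0(dP_1/dP_0)^2\le e^{Cn\delta_n^2}$. Put $r=2Cn\delta_n^2$, so that $n^{1/4}\ll r\ll n$. By Cauchy–Schwarz, events of $P_0$-probability $O(e^{-r})$ have $P_1$-probability tending to zero. We may therefore use Lemma A.4 and the tail bound in (A.6) under $P_1$ with this $r$. Since $s\asymp M\asymp\sqrt n$, the error in Lemma A.4 is
$$O(rn^{-1/4}\log n)+o(r)+O(\sqrt r)=o(r).$$

*Step 1: replacing $\hat S(Y)$ by $-Y$.* A group of tied Kaplan–Meier values consists of at most one uncensored time and a run of censored times. By (C3), the largest group has size $J\le C\log n$ with probability tending to one. The two rankings of the response then differ by at most $J$ for each subject.

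It follows directly from (2.1) that $n\xi_{n,M}(X_0,\cdot)$ changes by $O(J)$. For the other direction, condition on the responses and apply Lemma A.4 to both orderings of the values $F_0(X_{0i})$. The term $n\|\bar z\|^2$ is the same, and the linear terms differ by $O(J)$. The quadratic terms differ by $Q_G$, where each row of $G$ has $O(J)$ nonzero entries of absolute value $1/(2M)$. Thus $\|G\|=O(J/M)$ and $\|G\|_F^2=O(J)$, and (A.6) gives $Q_G=o_P(r)$.

*Step 2: the two directions.* Let $(V,U)$ be $(X_0,-Y)$ or $(-Y,X_0)$, transformed to uniform marginals. Under $P_1$ we have $E\{\Phi(U)\mid V\}=\delta_nm(V)$ for a fixed bounded function $m$, and
$$\xi(V,U)=6\delta_n^2E\|m(V)\|^2.$$
Sort the pairs by $V$. Since $U$ is uniform, $n\|\bar z\|^2=O_P(1)$. Given the $V_i$, the variance of $H$ is $O(s+r)=o(r^2)$ by (A.7). Its conditional mean is
$$6\delta_n^2\sum_{i,j}A_{ij}\langle m(V_{(i)}),m(V_{(j)})\rangle+O(M|\delta_n|),$$
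and $M|\delta_n|=O(\sqrt r)$.

The double sum, divided by $n$, converges in probability to $E\|m(V)\|^2$. For continuous $m$ this follows from $M/n\to0$. The general case follows by approximation in $L^2$, because $\|A\|\le1$.

Hence $n\xi_{n,M}(V,U)=n\xi(V,U)+o_P(r)$ in both directions. Replacing $Y$ by $-Y$ does not change $\xi$, and $r\asymp n\omega_0$. Taking the maximum of the two directions completes the proof. ∎

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20, no. 72.

Adamczak, R., Chafaï, D., Wolff, P. (2016). Circular law for random matrices with exchangeable entries. *Random Structures Algorithms* 48, 454–479.

Bercu, B., Gamboa, F., Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* 71, 75–90.

*Boundary effects and graph design in boosted Chatterjee rank tests* (2026). arXiv:2612.22324.

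Bryc, W., Dembo, A. (1997). Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.* 10, 307–332.

Cai, T. T., Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* 107, 24–39.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

Chen, S., Peng, H., Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dette, H., Siburg, K. F., Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40, 21–41.

Drton, M., Han, F., Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48, 3206–3227.

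Duren, P. L. (1983). *Univalent Functions*. Springer.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* 70, 849–911.

Fan, J., Shao, Q.-M., Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46, 989–1017.

Lebowitz, J. L., Penrose, O. (1966). Rigorous treatment of the van der Waals–Maxwell theory of the liquid–vapor transition. *J. Math. Phys.* 7, 98–113.

Lin, Z., Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110, 283–299.

Liu, S., Shao, Q.-M., Xu, J. (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

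Xia, L., Cao, R., Du, J., Dai, J. (2024). Consistent complete independence test in high dimensions based on Chatterjee correlation coefficient. arXiv:2409.10315.

Zou, M., Xu, J., Ding, P., Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
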